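# A SHORT CONVERGENCE PROOF FOR PARALLEL BLOCK GAUSS-SEIDEL WITH TRUST REGION RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel block Gauss-Seidel algorithm of Chen and Meyer applies piecewise-linear trust region steps to convex multicommodity flow problems. We give a short, self-contained proof of their theorem that every accumulation point is optimal. Like the original proof, ours assumes that the whole trust region regains a minimum size whenever a cycle starts from a new point. It allows arbitrary interpolation grids and bounded scale factors, and it needs neither Lipschitz gradients nor bounded iterates. The original listing of the algorithm restores only part of the trust region. A two-commodity example shows that the theorem is false under that literal reading, so the assumption cannot be dropped.

## 1. INTRODUCTION

In a traffic assignment problem the commodities interact only through the objective function, so a separable approximation yields subproblems that can be solved simultaneously. The parallel block Gauss-Seidel algorithm (PBGS) of [Chen and Meyer 87] treats one group of commodities at a time, computing a step for one group while it tests the step for the preceding group. Theorem 4.2 of that report asserts that all accumulation points are optimal.

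The original proof rests on two lemmas whose proofs are in [Chen 87]. It uses continuity of optimal value functions to find a group that passes the ratio check near a nonoptimal point, and then treats two cases according to the position of this group in the cycle. We know of no other proof for PBGS. Related analyses concern successive linear programming [Zhang, Kim and Lasdon 85], piecewise-linear approximation over compact sets [Feijoo and Meyer 88], and sequential and asynchronous cost approximation methods [Patriksson 98].

We keep the standard trust region outline, which is also that of Chen and Meyer: a small trust region forces acceptance, and a fixed decrease cannot recur forever. Three observations shorten the argument.

1. After a full cycle of rejections, all subproblems are posed at the same point, so the delay disappears.
2. Adding the failed ratio checks of the next cycle gives a single inequality, so no group has to be selected. This uses Chen and Meyer's bound on the acceptance threshold.
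3. The required bounds on the linearized problem follow by scaling a feasible direction, so no continuity of optimal values is needed.

The algorithm needs one clarification. Case 1 of the original proof uses a fixed lower bound on the whole trust region at each new starting point of a cycle. The original listing, however, enlarges only the region of the group that has just moved. We prove the theorem under the hypothesis used in the original proof, and we show that it fails for the listing taken literally. These comments refer to the 1987 report. We have not seen its journal version, [Chen 87], or [Chen and Meyer 86], and we use no result from them.

Section 2 describes the problem and its approximations. Section 3 contains the algorithm and the proof. Section 4, which is not needed for the proof, treats the literal listing, and section 5 mentions two remaining questions.

## 2. TRAFFIC ASSIGNMENT PROBLEMS

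### 2.1. FORMULATION

Let $A$ be the node-arc incidence matrix of a network with $n$ arcs, and let $x_{qj}$ be the flow of commodity $q$ on arc $j$. The multicommodity problem is

$$\min\ f(x):=\sum_{j=1}^n f_j\Big(\sum_{q=1}^k x_{qj}\Big)\quad\text{s.t.}\quad x\in\Omega:=\Omega_1\times\cdots\times\Omega_k, \tag{MCP}$$

where $\Omega_q:=\{x_q\ge 0\mid Ax_q=b_q\}$. The set $\Omega$ is nonempty and may be unbounded. Each $f_j$ is convex and continuously differentiable on the real line. (A function given only for nonnegative flows may be extended by its tangent at zero.) In traffic assignment, $f_j'$ is the delay on arc $j$.

### 2.2. NOTATION

The commodities are partitioned into $s$ groups, and the subscript $t$ always denotes a group. Thus $x_t$ collects the flows of group $t$, and its feasible set is written $Y_t$. A change $d_t$ in these flows is regarded as a full vector that vanishes outside group $t$. We use the maximum norm, and read vector inequalities, absolute values and maxima componentwise.

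For $x\in\Omega$ and a trust region vector $\alpha>0$ in $R^{kn}$, we write

- $h(d):=f(x+d)-f(x)$ (change in the objective);
- $h^L(d):=\nabla f(x)\cdot d$ (its linearization);
- $LP(\alpha,x)$: minimize $h^L(d)$ subject to $x+d\in\Omega$, $|d|\le\alpha$;
- $PL_t(\alpha_t,x)$: minimize $h^{PL}(d_t)$ subject to $x+d_t\in\Omega$, $|d_t|\le\alpha_t$.

Here $h^{PL}(d_t):=\sum p_{qj}(d_{qj})$, summed over all arcs and the commodities of group $t$. With $T_j:=\sum_{q=1}^k x_{qj}$, the function $p_{qj}$ is the piecewise-linear interpolant of

$$\tau\mapsto\frac{f_j(T_j+\sigma\tau)-f_j(T_j)}{\sigma}$$

on a grid in $[-\alpha_{qj},\alpha_{qj}]$ containing zero and the endpoints. The grids and the scale factor $\sigma$ may vary arbitrarily between subproblems, provided that $0<\sigma\le\bar\sigma$ for a fixed $\bar\sigma$. (By convexity, $\sigma=k$ already gives an overestimate of $h$.)

We need only first-order accuracy. For every compact $K\subset\Omega$ and $\varepsilon>0$ there is an $r>0$ such that

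$$|h(d_t)-h^L(d_t)|\le\varepsilon\|d_t\|,\qquad |h^{PL}(d_t)-h^L(d_t)|\le\varepsilon\|d_t\| \tag{1}$$

whenever $x\in K$, $\|\alpha_t\|\le r$ and $|d_t|\le\alpha_t$. Indeed, by the mean value theorem, $h(d_t)=\nabla f(\xi)\cdot d_t$ with $\|\xi-x\|\le r$. Likewise, every slope of $p_{qj}$ is a value of $f_j'$ at a point within $\bar\sigma r$ of $T_j$. Since $p_{qj}(0)=0$ and $\partial f(x)/\partial x_{qj}=f_j'(T_j)$, both estimates follow from uniform continuity of the derivatives on compact sets.

## 3. THE PARALLEL METHOD

### 3.1. THE PARALLEL BLOCK GAUSS-SEIDEL ALGORITHM

Fix a reduction factor $0<\gamma<1$, a threshold $0<\rho_0<1/s$, and positive vectors $\alpha^0$ and $\underline\alpha$. We arrange the minor iterations into *cycles*, each consisting of steps 2 to 4.

**PBGS Algorithm (with restarts)**

**step 1:** (initialize) Choose $y\in\Omega$ and set $\alpha\leftarrow\alpha^0$.

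**step 2:** (linearize) Let $\theta\le0$ be the optimal value of $LP(\alpha,y)$.

**step 3:** (ratio checks) For $t=1,\dots,s$, check the trial step $d_t$:

- if $f(y+d_t)-f(y)<\rho_0\theta$, accept it: $y\leftarrow y+d_t$ and $\alpha_t\leftarrow\max\{\alpha_t,\underline\alpha_t\}$;
- otherwise reject it: $\alpha_t\leftarrow\gamma\alpha_t$.

**step 4:** (restart) If any step was accepted in this cycle, set $\alpha\leftarrow\max\{\alpha,\underline\alpha\}$.

Return to step 2.

The trial step $d_t$ solves $PL_t(\alpha_t,y)$. It is computed in parallel with the preceding ratio check, using the values of $y$ and $\alpha_t$ in force just before that check. The very first trial step uses the initial data. The preceding check concerns another group, so $y+d_t$ remains feasible. (If $s=1$, there is no other group to overlap with, and current data are used.) The *iterates* are the values of $y$ after the individual checks.

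**Remarks**

A cycle is *null* if it accepts no step. A null cycle leaves $y$ fixed and multiplies $\alpha$ by $\gamma$. Every accepted step strictly decreases $f$, and at all times

$$\|\alpha\|\le B:=\max\{\|\alpha^0\|,\|\underline\alpha\|\}.$$

Steps 1 to 3 are the listing of [Chen and Meyer 87], with the ratio check multiplied out. Step 4 guarantees the property on which their proof relies:

> **(R)** There is an $a>0$ such that all entries of $\alpha$ are at least $a$ at the start of the first cycle and of every cycle that immediately follows a non-null cycle.

### 3.2. CONVERGENCE OF PBGS

The following lemma holds with or without step 4.

**Lemma 3.1** *Let $K\subset\Omega$ be compact and $\eta>0$. There is a $\Delta>0$ such that, whenever a cycle starts at a point $x\in K$ with $\theta\le-\eta$, the algorithm eventually leaves $x$, by a step that lowers $f$ by at least $\Delta$.*

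**Proof:** Choose $\varepsilon>0$ with $3sB\varepsilon<(1-s\rho_0)\eta$. Take $r$ from (1), and choose $N\ge1$ with $\gamma^NB\le r$.

Number the given cycle $0$, and let $\alpha$ be its trust region vector. If cycles $0,\dots,i-1$ are null, then cycle $i$ starts at $x$ with vector $\gamma^i\alpha$. Multiplying a solution of $LP(\alpha,x)$ by $\gamma^i$ shows that the value of $\theta$ in cycle $i$ satisfies

$$\theta_i\le-\gamma^i\eta. \tag{2}$$

Suppose that cycles $0,\dots,N$ are all null. Since $N\ge1$, every trial step $d_t$ checked in cycle $N$ solves $PL_t(\gamma^N\alpha_t,x)$. Let $e$ solve $LP(\gamma^N\alpha,x)$, so that $e_t$ is feasible for this subproblem, and put $E:=\varepsilon\gamma^NB$. The rejection of $d_t$, its optimality, and (1) give

$$\rho_0\theta_N\le h(d_t)\le h^{PL}(d_t)+2E\le h^{PL}(e_t)+2E\le h^L(e_t)+3E.$$

Summing over $t$ gives $s\rho_0\theta_N\le\theta_N+3sE$. By (2),

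$$(1-s\rho_0)\gamma^N\eta\le3sB\varepsilon\gamma^N,$$

contrary to the choice of $\varepsilon$. Hence the first acceptance occurs in some cycle $i\le N$. By (2) and the ratio check, it lowers $f$ by at least $\Delta:=\rho_0\gamma^N\eta$. □

**Theorem 3.2** *Every accumulation point of the iterates of PBGS with restarts solves MCP. The same is true without step 4 for every run that satisfies (R).*

**Proof:** Let $\bar y$ be an accumulation point. Then $\bar y\in\Omega$, and by monotonicity $f\ge f(\bar y)$ at all iterates. Each group moves at most once per cycle, so each iterate is within $B$ of the starting point of its cycle. Hence infinitely many cycles start in the compact set

$$K:=\{x\in\Omega\mid\|x-\bar y\|\le B+1\}.$$

Suppose that $f(z)<f(\bar y)$ for some $z\in\Omega$. Choose $\lambda\in(0,1]$ with $\lambda\|z-x\|\le a$ for all $x\in K$. In the first cycle that starts at a given $x\in K$, the direction $\lambda(z-x)$ is feasible for the linearized problem, by (R). The usual convexity bound, as in [Frank and Wolfe 56], gives

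$$\theta\le\lambda\nabla f(x)\cdot(z-x)\le\lambda\big(f(z)-f(x)\big)\le\lambda\big(f(z)-f(\bar y)\big)=:-\eta<0.$$

By Lemma 3.1, the algorithm leaves each such $x$ with a decrease of at least a fixed $\Delta>0$. This happens infinitely often, contradicting the lower bound $f(\bar y)$. □

The network structure served only to verify (1). The same proof therefore covers any continuously differentiable convex function over a product of closed convex sets, with any continuous approximations satisfying (1).

## 4. THE METHOD WITHOUT RESTARTS

In this section step 4 is omitted. A rejected group then keeps its reduced trust region while the regions of other groups are restored. Since all groups are measured against the same $\theta$, it may never move again.

### 4.1. A TWO-COMMODITY EXAMPLE

**Proposition 4.1** *Without step 4, PBGS can converge to a nonoptimal point of a traffic assignment problem. This occurs with $\sigma=1$ and every choice of grids.*

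**Proof:** Join each of two origins to a common destination by two parallel arcs. Each origin sends two units, and the delay on each arc equals its flow. Writing the flows as $(1+u,1-u)$ and $(1+v,1-v)$, we obtain

$$f=2+u^2+v^2,\qquad -1\le u,v\le1.$$

Let each commodity form a group. The commodities share no usable arc, so the delay in computing trial steps has no effect. Take $\gamma=\rho_0=1/4$, let all entries of $\alpha^0$ and $\underline\alpha$ be $1$, and start at $(u,v)=(1/3,1/9)$. The entries of $\alpha$ within a group remain equal, so we treat $\alpha_1$ and $\alpha_2$ as scalars.

We claim that at the start of every cycle

$$v=\tfrac19,\qquad 3u,\ \alpha_1\in\{1,\tfrac14,\tfrac1{16},\dots\},\qquad \alpha_1\ge\tfrac34u,\qquad 3v\alpha_2\le u\alpha_1. \tag{3}$$

This holds initially. Given (3), we have $\theta=-2(u\alpha_1+v\alpha_2)$. A step is therefore accepted exactly when its decrease exceeds $D:=(u\alpha_1+v\alpha_2)/2$, and

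$$\max\{2v\alpha_2,\ \tfrac12u\alpha_1\}\le D\le\tfrac23u\alpha_1.$$

Group 2 can gain at most $2v\alpha_2$, so its step is rejected. For group 1, (3) leaves two cases.

*Case 1:* ($\alpha_1\ge3u$.) The decrease is at most $u^2<\frac12u\alpha_1$. The step is rejected, and $\alpha_1$ is divided by $4$.

*Case 2:* ($\alpha_1=\frac34u$.) The interpolant has slopes at least $1+u-\alpha_1>1$ on the first arc and at most $1-u+\alpha_1<1$ on the second. The trial step therefore shifts the full amount $\alpha_1$, replacing $u$ by $u/4$. Its decrease is $\frac{15}{16}u^2>\frac12u^2\ge D$. The step is accepted, and $\alpha_1$ becomes $1$.

In both cases $v\alpha_2$ is divided by $4$, while $u\alpha_1$ retains at least a quarter of its value. Thus (3) persists. Case 1 cannot repeat indefinitely, so Case 2 occurs infinitely often. The iterates converge to $(0,1/9)$, whereas the solution is $(0,0)$. □

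### 4.2. CONVERGENCE WHEN EVERY GROUP KEEPS MOVING

For bounded runs, the permanent rejection of a group is the only way in which the conclusion can fail. Boundedness is automatic if all delays at zero flow are positive, since the level sets of $f$ in $\Omega$ are then compact.

**Proposition 4.2** *Omit step 4. If the iterates are bounded and every group has infinitely many accepted steps, then every accumulation point solves MCP.*

**Proof:** Since $f$ is bounded on the iterates, Lemma 3.1 gives $\theta\to0$. All accumulation points have the same objective value, and any two of them satisfy

$$\nabla f(p)\cdot(p'-p)\ge0\quad\Longrightarrow\quad\nabla f(p')=\nabla f(p). \tag{4}$$

Indeed, $p$ is an unconstrained minimizer of the convex function $x\mapsto f(x)-\nabla f(p)\cdot x$, and the hypothesis makes $p'$ another. (This is a form of the constancy of the gradient on a solution set; see [Mangasarian 88].)

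Let $\bar y$ be a nonoptimal accumulation point and $g:=\nabla f(\bar y)$. Let $S$ be the set of groups $t$ for which $\bar y_t$ does not minimize $g_t\cdot z_t$ over $z_t\in Y_t$. By convexity, $S$ is nonempty.

Take iterates tending to $\bar y$, and follow each to the next accepted step of a group in $S$. Let $w$ be the point from which that step is taken, and let $x$ and $x'$ be the first and last points of its cycle. Along a subsequence the group is a fixed $t\in S$, and $(w,x,x')\to(\bar w,\bar x,\bar x')$.

The point $\bar w$ agrees with $\bar y$ on $S$, so $g\cdot(\bar w-\bar y)\ge0$ by the definition of $S$. By (4), $\nabla f(\bar w)=g$. Also $\bar x_t=\bar w_t=\bar y_t$.

The directions $w-x$, $x'-x$ and $x'_t-x_t$ are feasible for the linearized problem at $x$, whose value tends to zero. The first two, together with (4), give $\nabla f(\bar x)=\nabla f(\bar x')=g$. The third then gives

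$$g_t\cdot(\bar x'_t-\bar y_t)\ge0.$$

The next cycle starts at $x'$ with $\alpha_t\ge\underline\alpha_t$. For any $z_t\in Y_t$, a fixed small positive multiple of $z_t-x'_t$ is feasible for its linearized problem. Hence

$$g_t\cdot(z_t-\bar x'_t)\ge0.$$

Adding the last two inequalities contradicts $t\in S$. □

## 5. DIRECTIONS FOR FURTHER RESEARCH

Lemma 3.1 waits for a null cycle before it examines any trial step. This keeps the proof short, but it gives no credit to steps accepted with delayed information. An analysis of those steps might quantify how the rate of convergence depends on the number of processors. It would also be useful to know whether Proposition 4.2 holds without boundedness.
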